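# PD-NJ-ODE for Predictions in Unknown Convex Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersson (2024) showed that a PD-NJ-ODE can be confined to a known compact convex set $Q$ and still converge to the conditional expectation. He left open the case where $Q$ is unknown, which we settle here. Using the complete observations as vertices gives a model that never leaves $Q$ and converges for every convex $Q$, with no regularity of the conditional expectation. We also determine the cost of this guarantee. For bounded $Q\subset\mathbb R^d$, $N$ training paths, and observations that are complete with probability $q$, the worst-case cost in mean squared error is $(qN)^{-\min\{1,4/(d-1)\}}$, up to constants independent of $N$, $q$ and $d$. For $d\ge5$ and complete observations this cost persists, up to a logarithm, even if the prediction may leave $Q$ with any fixed probability below one.

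## 1. Introduction

Can a forecaster keep all of its predictions inside a convex set $Q$ that it has never been told, and how much accuracy must it give up to do so? The question arises for a particle in a container of unknown shape, or for a portfolio subject to undisclosed limits.

For known $Q$, Andersson (2024, Theorems 10 and 15) gives two constrained versions of the path-dependent neural jump ODE (PD-NJ-ODE) and proves that they converge. One projects onto $Q$. The other, the vertex approach, requires $Q$ to be a polytope and outputs softmax weights on its vertices. Both assume a continuously differentiable conditional expectation, and neither comes with a rate. Unknown sets and non-polytopes are listed there as future work.

We prove three results. Throughout, $a:=\min\{1,4/(d-1)\}$, with $a=1$ for $d=1$.

1. **Convergence without knowing $Q$** (Theorem 9). The vertex approach works for every convex set if the vertices are taken from the data. The set need not be known, closed or bounded. We need square integrability and a probability $q>0$ that an observation is complete.
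2. **The cost of the constraint** (Theorems 11 and 12). If $Q$ lies in the unit ball, any forecast with mean squared error $\mathcal E$ can be made $Q$-valued with expected error at most $2\mathcal E+100(qN)^{-a}$. Every method that guarantees feasibility has error at least $(qN)^{-a}/54$ on an example where $\mathcal E=0$. We also find the optimal exponent for unbounded sets under a moment condition.
3. **Occasional violations do not help** (Theorem 14). For $d\ge5$ and $q=1$, allowing infeasible predictions with any fixed probability below one improves the cost by at most a factor of order $(\log N)^{4/(d-1)}$.

Section 2 reviews earlier work and Section 3 collects the tools. Sections 4, 5 and 6 prove the three results in turn. Section 7 gives examples and Section 8 concludes.

## 2. Background

### 2.1 The PD-NJ-ODE Framework

Herrera et al. (2021) introduced the NJ-ODE and proved its convergence to the conditional expectation. Krach et al. (2022) added path dependence and incomplete observations, and Andersson et al. (2024) added noise. Krach et al. (2026) treat function-valued processes. They also replace the continuity assumptions by an integrable generalised time derivative, using approximation in $L^p$. We approximate in $L^2$ in the same spirit. None of these four works constrains the output.

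### 2.2 Constrained Outputs

Exact constraints are compatible with universal approximation. This has been shown for attention over points of the set (Kratsios et al., 2022), for projection layers (Min and Azizan, 2024), and for radial maps with non-degenerate Jacobians (Schneider and Kuhn, 2026). In these works the set is given. Local averaging rules (Stone, 1977) stay in the convex hull of the responses and are consistent, but they do not inherit the accuracy of a given model.

### 2.3 Random Polytopes and Lower Bounds

The exponent $2/(d-1)$ for approximation by polytopes goes back to Dudley (1974) and Bronshteyn and Ivanov (1975). Lemma 1 below adapts their passage to an enclosing sphere. Brunel (2019) bounds the Hausdorff error of a random hull under conditions on the mass near the boundary. Hayakawa (2026) bounds the distance from the hull to the mean, and Chatterjee et al. (2025) estimate the mass outside it by leaving out one point.

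Our bound for methods that may leave the hull uses moment matching and Poissonisation, as in Valiant and Valiant (2011) and Wu and Yang (2019). Barber (2020) proves a related impossibility result for distribution-free confidence intervals in regression.

## 3. Technical Considerations

### 3.1 Convex Hulls and Projections

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The projection $P_K$ onto a closed convex set $K$ is 1-Lipschitz, and

$$|x-y|^2\ge|P_Ky-y|^2+|x-P_Ky|^2\qquad(x\in K).\tag{1}$$

For $d\ge2$ and $0\le\alpha\le\pi/2$, the normalised area of a spherical cap of angular radius $\alpha$ satisfies

$$\tfrac12(2\alpha/\pi)^{d-1}\le\operatorname{cap}(\alpha)\le\tfrac12\alpha^{d-1}.\tag{2}$$

Indeed, with $s=2\alpha/\pi$ the area is $\frac s2\int_0^{\pi/2}\sin^{d-2}(s\phi)\,d\phi\big/\int_0^{\pi/2}\sin^{d-2}\phi\,d\phi$, and $s\sin\phi\le\sin(s\phi)\le\alpha\sin\phi$.

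**Lemma 1** *Let $x_1,\dots,x_b$, $b\ge2$, lie in a ball of radius $R$ in $\mathbb R^d$. Let $\Delta_i$ be the distance from $x_i$ to the convex hull of the other points. Then $\sum_i\Delta_i^2\le50R^2b^{1-a}$.*

**Proof** We may take the unit ball and, by embedding, $d\ge5$. Consider only indices with $\Delta_i>0$. For each there is a unit vector $u_i$ with $\langle u_i,x_i-x_j\rangle\ge\Delta_i$ for all $j\ne i$. Choose $s_i\ge1$ such that $z_i=x_i+s_iu_i$ has norm 2. Since $|v+w|^2\ge4\langle v,w\rangle$,

$$|z_i-z_j|^2\ge4\langle x_i-x_j,\,s_iu_i-s_ju_j\rangle\ge4(\Delta_i+\Delta_j).$$

The unit vectors $z_i/2$ and $z_j/2$ are thus at least $\sqrt{\Delta_i/2}+\sqrt{\Delta_j/2}$ apart. The open caps around them with angular radii $\sqrt{\Delta_i/2}\le1$ are disjoint. By (2) and $\pi^2<10$,

$$\sum_i(\Delta_i/5)^{(d-1)/2}\le2.$$

Hölder's inequality with exponent $(d-1)/4=1/a$ finishes the proof. ■

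**Lemma 2** *Let $\xi_0,\dots,\xi_b$, $b\ge1$, be i.i.d. and put $D=\mathbb E\operatorname{dist}^2(\xi_0,\operatorname{conv}(\xi_1,\dots,\xi_b))$.*

1. *If $|\xi_0|\le R$, then $D\le50R^2(b+1)^{-a}$.*
2. *If $\mathbb E|\xi_0|^p\le R^p$ with $p>2$ and $1-2/p\ne a$, then $D\le C_{p,d}R^2(b+1)^{-\min\{a,1-2/p\}}$.*

**Proof** Let $R=1$ and $B=b+1$. By exchangeability $D=B^{-1}\mathbb E\sum_i\Delta_i^2$, which gives the first claim.

For the second, let $B_0$ count the points with $|x|\le1$, and let $B_k$ count those in the shell $2^{k-1}<|x|\le2^k$. Then $\mathbb EB_k\le2^pB2^{-pk}$. Apply Lemma 1 within each shell holding at least two points. A point alone in shell $k$ has $\Delta_i^2\le4\cdot4^k$, unless that shell is the innermost occupied one. In that case the bound holds with the index of the next occupied shell. Hence, by Jensen's inequality,

$$\mathbb E\sum_i\Delta_i^2\le54\sum_k4^k\,\mathbb E\big[B_k^{1-a}\mathbb 1_{\{B_k\ge1\}}\big]\le54\sum_k4^k\min\{(\mathbb EB_k)^{1-a},\mathbb EB_k\}.$$

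Use the first term of the minimum when $2^{pk}\le B$ and the second otherwise. The two geometric sums total at most $C_{p,d}\max\{B^{1-a},B^{2/p}\}$. ■

Next we connect projection with the vertex approach by entropic smoothing, a standard device (Nesterov, 2005). Let $\mathcal V=\{v_1,\dots,v_V\}$, $K=\operatorname{conv}\mathcal V$ and $\eta\ge0$. Define $P_{\mathcal V,\eta}(y)=\sum_jw_jv_j$, where the probability vector $w$ minimises

$$\tfrac12\Big|\sum_jw_jv_j-y\Big|^2+\eta\sum_jw_j\log w_j.$$

**Proposition 3** *The map $P_{\mathcal V,\eta}$ is 1-Lipschitz, takes values in $K$, and satisfies $|P_{\mathcal V,\eta}-P_K|^2\le2\eta\log V$. For $\eta>0$ its weights are a softmax,*

$$w_j\propto\exp\big(\langle v_j,\,y-P_{\mathcal V,\eta}(y)\rangle/\eta\big),$$

*and it is smooth, with a Jacobian of rank $\dim K$ at every point.*

**Proof** For $x\in K$ let $\Omega(x)\in[-\log V,0]$ be the least value of $\sum_jw_j\log w_j$ among weights representing $x$. The map is the proximal map of the closed convex function $\eta\Omega$, taken to be infinite outside $K$, so it is 1-Lipschitz. For $x=P_{\mathcal V,\eta}(y)$, optimality gives $|x-y|^2\le|P_Ky-y|^2+2\eta\log V$. Now apply (1).

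For $\eta>0$ all weights are positive, since $w\log w$ has slope $-\infty$ at zero. The Lagrange condition then gives the softmax formula. Let $\Sigma$ be the covariance matrix of the vertices under $w$, which has rank $\dim K$. The implicit function theorem gives smoothness and the Jacobian $(\eta\,\mathrm{Id}+\Sigma)^{-1}\Sigma$. ■

### 3.2 Process, Observations and Assumptions

Let $(X_t)_{t\in[0,T]}$ be a càdlàg process with values in a convex set $Q\subset\mathbb R^d$. The observation scheme consists of a random number $1\le n<\infty$, times $0=t_0<\dots<t_n\le T$, and non-zero masks $M_i\in\{0,1\}^d$ with $M_0=\mathbf 1$. The history after $i$ observations is $O_i=(t_l,M_l,M_l\odot X_{t_l})_{l\le i}$.

To shorten averages over observations, let $I$ be uniform on $\{1,\dots,n\}$ given everything else. Put $\xi=X_{t_I}$ and let $\nu$ be its law.

**Assumption 1** *The observation scheme is independent of $X$, and $\mathbb E|\xi|^2<\infty$.*

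The second assumption is only needed when $Q$ is unknown.

**Assumption 2** *There is $q>0$ with $\mathbb P(M_i=\mathbf 1\mid n,t_1,\dots,t_n,M_0,\dots,M_{i-1})\ge q$ on $\{i\le n\}$, for all $i\ge1$.*

The information just before and just after the observation is $A^-=(t_I,O_{I-1})$ and $A^+=(t_I,O_I)$. The optimal predictions are

$$\hat X^\pm=\mathbb E[\xi\mid A^\pm].$$

Under the assumptions of Andersson (2024), these are the values of the conditional expectation process at $t_I-$ and $t_I$. They lie in every closed convex set that contains $\xi$ almost surely (Andersson, 2024, Proposition 1).

A *forecast* is a process $Y$ for which $Y^-=Y_{t_I-}$ and $Y^+=Y_{t_I}$ are square-integrable functions of $A^-$ and $A^+$ respectively. Its error and masked error are

$$\mathcal E(Y)=\|Y^--\hat X^-\|^2,\qquad\mathcal E_M(Y)=\|M_I\odot(Y^--\hat X^-)\|^2.$$

For a trained model these are computed on a fresh path, with the training data held fixed.

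Given the scheme and $I$, the law of $(\xi,A^-)$ depends only on $(t_0,\dots,t_I,M_0,\dots,M_{I-1})$, which is a function of $A^-$. Hence $\xi$ and $M_I$ are independent given $A^-$. Under Assumption 2 we also get $\mathbb P(M_I=\mathbf 1\mid A^-)\ge q$, so $\mathcal E\le\mathcal E_M/q$.

These errors control the pseudometrics $d_k(Y,\hat X)=\mathbb E[|Y_{t_k-}-\hat X_{t_k-}|\mid n\ge k]$ of the earlier works. By Cauchy–Schwarz, $d_k\le(\mathbb E[n]\,\mathcal E)^{1/2}/\mathbb P(n\ge k)$. If $M_k$ is independent of $n$, the times and the earlier masks, and reveals each coordinate with positive probability, the same holds for $\mathcal E_M$ up to a constant.

### 3.3 Model and Objective Function

Interpolate linearly the time, the forward-filled observations and the counters $\sum_{l\le i}M_l$. The counters, suggested by Krach et al. (2022), ensure that this path determines the history. Let $\zeta_m(O_i)$ consist of $t_i$, $X_0$ and the level-$m$ truncated signature of the path on $[0,t_i]$.

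A bounded-variation path with time as a coordinate is determined by its starting point and signature (Hambly and Lyons, 2010). So $(\zeta_m)_{m\ge1}$ is an injective Borel map. Such a map between standard Borel spaces generates the Borel σ-algebra of its domain (Kechris, 1995, Corollary 15.2).

**Definition 4** *The PD-NJ-ODE with final map $g:\mathbb R^{d_H}\to\mathbb R^d$ is given by $H_{0-}=0$ and*

$$H_{t_i}=\rho_\theta(H_{t_i-},\zeta_m(O_i)),\qquad\dot H_t=f_\theta(H_t,t,\zeta_m(O_i)),\qquad Z^\theta_t=\varphi_\theta(H_t),\qquad Y_t=g(Z^\theta_t),$$

*where the ODE runs from $t_i$ to the next observation time, or to $T$.*

As in Andersson (2024), the networks have Lipschitz activations and approximate continuous functions uniformly on compact sets (Hornik, 1991, Theorem 2). The outputs of $f_\theta$ and $\rho_\theta$ are clipped to a ball of trainable radius $\gamma$, and $\varphi_\theta$ can be the identity. The weights range over compact sets $\Theta_m$. The resulting model classes increase with $m$ and eventually contain every choice of networks, radii and signature level.

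We keep the original objective function,

$$\Psi(Y)=\mathbb E\Big[\big(|M_I\odot(\xi-Y^+)|+|M_I\odot(Y^+-Y^-)|\big)^2\Big].$$

Its empirical version $\Psi_N$ averages over $N$ independent training paths and over the observations in each. Put $\Psi^*=\|M_I\odot(\xi-\hat X^-)\|^2$.

**Lemma 5** *Under Assumption 1, every forecast satisfies*

$$\Psi^*+\mathcal E_M(Y)\le\Psi(Y)\le\big(\sqrt{\Psi^*}+2\|Y^+-\hat X^+\|+\|Y^--\hat X^-\|\big)^2.$$

**Proof** By the triangle inequality, $\Psi(Y)\ge\|M_I\odot(\xi-Y^-)\|^2$. This equals $\Psi^*+\mathcal E_M(Y)$, because $\hat X^-=\mathbb E[\xi\mid A^-,M_I]$. The upper bound follows from $M_I\odot\hat X^+=M_I\odot\xi$ and Minkowski's inequality. ■

## 4. Observed Vertex Approach

### 4.1 Setting

Let $\mathcal V_N$ be the set of completely observed values in the training data, including the initial values. Let $K_N=\operatorname{conv}\mathcal V_N$.

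**Definition 6** *The observed vertex model has $d_H=d$ and final map $P_N=P_{\mathcal V_N,\eta_N}$, for any $\eta_N\ge0$ with $2\eta_N\log|\mathcal V_N|\le N^{-2}$.*

By Proposition 3, $|P_N-P_{K_N}|\le1/N$ everywhere. The choice $\eta_N=0$ is a projection, and $\eta_N>0$ is a softmax over the vertices. Neither uses $Q$ or $q$.

### 4.2 Proving Convergence

We first treat a fixed final map, and then let it depend on the data.

**Proposition 7** *Let Assumption 1 hold. Let $g$ be continuous, and suppose $\hat X^\pm$ lie almost surely in the closure of its range. Then $\min_{\Theta_m}\Psi(g(Z^\theta))\to\Psi^*$ as $m\to\infty$.*

**Proof** Let $\mu$ be the sum of the laws of $A^-$ and $A^+$, a finite measure on pairs $(t,o)$. Under the first law $t$ exceeds the last time in $o$, and under the second the two are equal. There is therefore one function $F\in L^2(\mu)$ with $\hat X^\pm=F(A^\pm)$. Fix $\varepsilon>0$.

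Let $(z_l)$ be dense in $\mathbb R^{d_H}$. Let $h_k(t,o)$ be the first of $z_1,\dots,z_k$ that minimises $|g(z_l)-F(t,o)|$. These minima decrease to zero $\mu$-almost everywhere and are dominated by $|g(z_1)-F|$. So some bounded Borel function $h$ has $\|g\circ h-F\|_{L^2(\mu)}<\varepsilon$.

By martingale convergence, $h$ is a limit in $\mu$-measure of functions of $(t,\zeta_m(o))$ bounded by $\sup|h|$. By Lusin's theorem and mollification, these can be taken smooth and compactly supported, with the same bound. Bounded convergence now gives a level $m_0$ and $G\in C_c^\infty$ with

$$\|g(G(t,\zeta_{m_0}(o)))-F\|_{L^2(\mu)}<2\varepsilon.$$

Take $\varphi_\theta=\mathrm{id}$ and $\gamma=1+\sup|G|+\sup|\partial_tG|$. Choose jump networks converging locally uniformly to $G(t_i,\zeta)$, and ODE networks converging locally uniformly to $\partial_tG(t,\zeta)$, all ignoring the latent input. Then $|H_t|\le\gamma(1+T)$. For every history, $H_t$ converges to $G(t,\zeta_{m_0}(O_i))$ uniformly on the interval following $t_i$. By bounded convergence, some weights achieve $\|Y^\pm-\hat X^\pm\|<3\varepsilon$. Lemma 5 completes the proof. ■

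**Theorem 8** *In the situation of Proposition 7, let $g_N$ be continuous maps, possibly depending on the training data, that almost surely converge to $g$ locally uniformly. Let $Y^{m,N}=g_N(Z^\theta)$, where $\theta$ minimises $\Psi_N(g_N(Z^\theta))$ over $\Theta_m$. Then, almost surely,*

$$\lim_{m\to\infty}\lim_{N\to\infty}\Psi(Y^{m,N})=\Psi^*\qquad\text{and}\qquad\lim_{m\to\infty}\limsup_{N\to\infty}\mathcal E_M(Y^{m,N})=0.$$

**Proof** Fix $m$. Clipping and compactness confine all $Z^\theta_t$ to one ball. For each history, Grönwall's inequality shows that $Z^\theta_{t_i}$ and $Z^\theta_{t_i-}$ are continuous in $\theta$. With final map $g$, the loss of one path is thus continuous in $\theta$ and bounded by the integrable variable $C(1+\frac1n\sum_{i=1}^n|X_{t_i}|^2)$.

For a continuous, integrably dominated family on a compact parameter set, the strong law holds uniformly (Jennrich, 1969, Theorem 2). So $\Psi_N(g(Z^\theta))\to\Psi(g(Z^\theta))$ uniformly on $\Theta_m$, almost surely.

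Replacing $g$ by $g_N$ changes $\sqrt{\Psi_N}$ and $\sqrt\Psi$ by at most three times the supremum of $|g_N-g|$ on the ball. Hence both $\Psi_N(g_N(Z^\theta))$ and $\Psi(g_N(Z^\theta))$ converge uniformly to $\Psi(g(Z^\theta))$. It follows that $\Psi(Y^{m,N})\to\min_{\Theta_m}\Psi(g(Z^\theta))$. Apply Proposition 7 and Lemma 5. ■

**Theorem 9** *Let Assumptions 1 and 2 hold and let $Q$ be any convex set containing the values of $X$. The output of the observed vertex model lies in $Q$ for all weights, inputs and times. When it is trained as in Theorem 8,*

$$\lim_{m\to\infty}\limsup_{N\to\infty}\mathcal E(Y^{m,N})=0\quad\text{almost surely.}$$

**Proof** The output lies in $K_N\subset Q$.

Let $K$ be the closed convex hull of the supports of $\nu$ and of the law of $X_0$. Almost surely, $K$ contains $\hat X^\pm$ and every $K_N$. A path has a complete observation in a given ball $B$ with probability at least $q\nu(B)$. Considering a countable base of balls, we see that $\bigcup_N\mathcal V_N$ is almost surely dense in both supports. So $\operatorname{dist}(y,K_N)\downarrow\operatorname{dist}(y,K)$ for all $y$. By (1),

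$$|P_{K_N}y-P_Ky|^2\le\operatorname{dist}^2(y,K_N)-\operatorname{dist}^2(y,K)\to0.$$

All these maps are 1-Lipschitz, so $P_N\to P_K$ locally uniformly. Apply Theorem 8 and $\mathcal E\le\mathcal E_M/q$. ■

### 4.3 Discussion

Theorem 8 contains both hard-constraint results of Andersson (2024). Take $g_N=g=P_Q$ for optimal projection, and $g_N(z)=g(z)=\sum_j\operatorname{softmax}(z)_jv_j$ for the vertex approach. In both cases the range is dense in $Q$. Neither differentiability nor an underlying weight process is required.

## 5. The Cost of the Constraint

### 5.1 Setting

The map $P_N$ can be applied to any forecast, for example to an ordinary PD-NJ-ODE at inference time. We bound the error that this adds, and compare it with every other way of guaranteeing feasibility.

A *learner* is a measurable map that returns $Y^-$ from $N$ training histories, the current information $A^-$ and an independent random seed.

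For lower bounds we use one simple scheme. It has $n=1$ and $t_1=T$. The observation at $T$ is complete with probability $q$, and otherwise shows only the first coordinate (so $q=1$ if $d=1$). A process observed in this way is *elementary* if it has finitely many paths, each affine in $t$. Its set $Q$ is the polytope spanned by these paths.

**Definition 10** *A learner is $\delta$-safe if $\mathbb P(Y^-\notin Q)\le\delta$ for every elementary process. The probability is over the training data, the new path and the seed.*

Asking for safety only on elementary processes makes the lower bounds stronger. Any learner followed by $P_N$ is 0-safe.

### 5.2 Proving the Bounds

**Theorem 11** *Let Assumptions 1 and 2 hold. For every forecast $Z$, even one trained on the same data,*

$$\sqrt{\mathcal E(P_N(Z))}\le\sqrt{\mathcal E(Z)}+\sqrt{D_N}+1/N,\qquad D_N:=\|\operatorname{dist}(\hat X^-,K_N)\|^2.$$

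*The term $1/N$ is absent if $\eta_N=0$. Moreover:*

1. *If $Q$ lies in a ball of radius $R$, then $\mathbb ED_N\le50R^2(qN)^{-a}$.*
2. *If $\mathbb E|\xi|^p,\mathbb E|X_0|^p\le R^p$ with $p>2$ and $1-2/p\ne a$, then $\mathbb ED_N\le C_{p,d}R^2(qN)^{-\min\{a,1-2/p\}}$.*
3. *If $Q$ lies in a ball of radius $R$ and the law of $\xi$ given $A^-$ has a $\nu$-density $\psi(A^-,\cdot)$, then $\mathbb ED_N\le8R^2\chi/(qN)$, where $\chi=\mathbb E\int\psi(A^-,x)^2\,\nu(dx)$.*

**Proof** The first inequality follows from $|P_{K_N}z-x|\le|z-x|+\operatorname{dist}(x,K_N)$ and Minkowski's inequality.

Observations within a path are dependent, so we extract an independent sample. For each training path draw its own index $I$. If $M_I=\mathbf 1$, accept the path with probability $q/\mathbb P(M_I=\mathbf 1\mid n,t_1,\dots,t_n,I)$. Otherwise reject it. Acceptance has probability $q$ and is independent of $(X,n,t_1,\dots,t_n,I)$.

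The number $b$ of accepted paths is binomial. Given $b$, their values $X_{t_I}$ are i.i.d. points $\xi_1,\dots,\xi_b$ with law $\nu$, all in $\mathcal V_N$. Since $\mathbb E(b+1)^{-1}\le1/(qN)$, Jensen's inequality gives

$$\mathbb E(b+1)^{-s}\le(qN)^{-s}\qquad(0<s\le1).\tag{3}$$

The function $\operatorname{dist}^2(\cdot,K_N)$ is convex, so $D_N\le\|\operatorname{dist}(\xi,K_N)\|^2$. For $b\ge1$ apply Lemma 2. For $b=0$, the initial value of the first training path gives the bound $4R^2$ in expectation. Now (3) proves the first two claims.

The third uses the importance sampling argument of Agapiou et al. (2017). Centre the ball at the origin. For $b\ge1$ put

$$W=\frac1b\sum_l\psi(A^-,\xi_l),\qquad U=\frac1b\sum_l\psi(A^-,\xi_l)\,\xi_l.$$

Given $A^-$, their means are $1$ and $\hat X^-$. If $W>0$, then $U/W\in K_N$, and so $\operatorname{dist}(U,K_N)\le R|1-W|$. This inequality also holds if $W=0$. Therefore

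$$\operatorname{dist}(\hat X^-,K_N)\le|U-\hat X^-|+R|1-W|.$$

Each term has second moment at most $R^2\chi/b$. Given $b$, the mean of $D_N$ is thus at most $8R^2\chi/(b+1)$. The same holds for $b=0$, because $\chi\ge1$. Apply (3). ■

The first two bounds are optimal, even for the solution of a linear ODE.

**Theorem 12** *Let $qN\ge1$. There is a process $X_t=(1+t/T)X_0$ in the unit ball on which every 0-safe learner has*

$$\mathbb E\,\mathcal E(Y)\ge\tfrac1{54}(qN)^{-a}.$$

*For each $p>2$ there is a process of the same form, with $\sup_t\mathbb E|X_t|^p\le1$, on which every 0-safe learner has $\mathbb E\,\mathcal E(Y)\ge\frac1{16}(qN)^{-(1-2/p)}$. In both cases the forecast $Z_t=(1+t/T)X_0$ has error zero.*

**Proof** Fix any possible training data and new initial value $x$. Complete each training history to an affine path by setting the unobserved coordinates of $X_T$ to zero, and add the constant path $x$. The uniform law on these paths is elementary, and it produces the given input with positive probability. So for almost every seed, a 0-safe learner predicts inside the convex hull $K'$ of these paths. By Fubini's theorem, $Y^-\in K'$ almost surely under any process.

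Let $d\ge5$, and let $X_T=2X_0$ be uniform on the unit sphere. Then $K'$ lies in the hull of the ball of radius $1/2$, the points $\pm e_1$, and the completely observed endpoints. The expected number of these unit vectors is $qN+2\le3qN$. Put $\alpha=(3qN)^{-1/(d-1)}\le1$. By (2), with probability at least $1/2$ the new endpoint $X_T$ makes an angle of at least $\alpha$ with all of them. Since $\cos\alpha>1/2$, we then have $\langle X_T,Y^-\rangle\le\cos\alpha$, and

$$|Y^--\hat X^-|\ge1-\cos\alpha\ge\alpha^2/3.$$

Thus $\mathbb E\,\mathcal E(Y)\ge\alpha^4/18\ge(qN)^{-a}/54$.

For any $d$, let instead $X_T=se_d$ with probability $w=1/(2qN)$, and $X_T=0$ otherwise. With probability at least $1/2$, the value $se_d$ is never completely observed in training. Then $K'$ lies in the segment from $0$ to $se_d/2$. Hence $\mathbb E\,\mathcal E(Y)\ge s^2w/8$. Taking $s=1$ settles $d<5$, and taking $s=w^{-1/p}$ proves the second claim. ■

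### 5.3 Discussion

Consider any class of observed processes in the unit ball that satisfy the assumptions and include the first example of Theorem 12. Let $r_N$ be its minimax error, and $r_N^{\rm safe}$ the minimax error over 0-safe learners. The two theorems give

$$\max\{r_N,\ (qN)^{-a}/54\}\le r_N^{\rm safe}\le2r_N+100(qN)^{-a}.$$

The guarantee therefore has parametric cost exactly up to dimension five.

Complete observations cannot be dispensed with. If $q=0$ and $d\ge2$, the same proof gives error at least $1/4$ for $X_t=(1+t/T)e_d/2$, whatever the value of $N$.

## 6. Allowing Violations

### 6.1 Setting

A $\delta$-safe learner need not stay in the hull. It could test a forecast on the data and use it unchanged if it appears accurate. Theorem 12 says nothing about such learners. We show that they gain at most a logarithm when $d\ge5$, even with complete observations.

We construct two families of processes that $N$ paths cannot tell apart. In the first, a fixed forecast is very accurate. In the second, it is usually infeasible.

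### 6.2 Proving the Lower Bound

**Lemma 13** *Let $k\ge1$ be an integer and $0<\beta\le1$. There are points $\beta/(40k)=x_0<x_1<\dots<x_k=k/20$ and real numbers $c_0=1,c_1,\dots,c_k$ such that*

$$\sum_{i\ge1}|c_i|\le\beta,\qquad\sum_{i\ge0}c_ix_i^u=0\quad(1\le u\le k).$$

**Proof** Let $\Lambda=k/20$ and $y_i=\Lambda\sin^2(i\pi/2k)$ for $0\le i\le k$. Put $x_i=y_i$ for $i\ge1$. Then $0=y_0<x_0=\beta\Lambda/(2k^2)<y_1$.

Let $\ell_i$ be the value at $x_0$ of the $i$-th Lagrange basis polynomial for the nodes $y_0,\dots,y_k$. Put $c_i=-\ell_i$ for $i\ge1$. Interpolating $x^u$, which vanishes at $y_0$, gives the moment identities.

The product formula shows that $\ell_0\le1$ and that $\ell_i$ has sign $(-1)^{i-1}$ for $i\ge1$. Let $T_k$ be the Chebyshev polynomial. Then $T_k(1-2x/\Lambda)$ equals $(-1)^i$ at $y_i$. Interpolating it, and using $|T_k'|\le k^2$ on $[-1,1]$, we obtain

$$\sum_{i\ge1}|\ell_i|=\ell_0-T_k(1-2x_0/\Lambda)\le2k^2x_0/\Lambda=\beta.\qquad■$$

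**Theorem 14** *Let $d\ge2$, $q=1$, $0\le\delta<1$, $L\ge1$ and $N\ge56/(1-\delta)$. There is a fixed forecast $Z$, linear in $X_0$, with the following property. For every $\delta$-safe learner there is an elementary process in the unit ball on which*

$$\mathbb E\,\mathcal E(Y)\ge L\,\mathcal E(Z)+c(\delta)\,(LN\log N)^{-4/(d-1)}.$$

*The constant $c(\delta)>0$ depends only on $\delta$.*

**Proof** Put $\kappa=(1-\delta)/4$, $\beta=\kappa^3/L$ and $k=\lceil2\log N\rceil$. Take $x_i,c_i$ from Lemma 13, and put

$$V=\lceil4N/x_0\rceil,\qquad\varepsilon=\tfrac13V^{-2/(d-1)}.$$

By (2), fewer than $V$ caps of angular radius $V^{-1/(d-1)}$ cannot cover the sphere. We can therefore choose unit vectors $s_1,\dots,s_V$, called sites, with $\langle s_j,s_l\rangle\le1-\varepsilon$ for $j\ne l$.

*Step 1: the processes.* Give each site parameters $\lambda_j>0$ and $p_j\in[0,1]$. Draw a site $J$ with probabilities proportional to $\lambda_j$, and then a label $B\sim\operatorname{Bernoulli}(p_J)$. Let $X$ be the affine path with

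$$X_0=s_J/2,\qquad X_T=(1-\varepsilon+\varepsilon B)s_J.$$

Then $\hat X^-=(1-\varepsilon+\varepsilon p_J)s_J$. Let $Z$ move affinely from $X_0$ to $(1-\varepsilon+\varepsilon\kappa)s_J$. By the separation of the sites and $1/2\le1-\varepsilon$,

$$p_j=0\quad\Longrightarrow\quad Q\subset\{x:\langle s_j,x\rangle\le1-\varepsilon\}.\tag{4}$$

*Step 2: two priors.* Let $C=\sum_i|c_i|/x_i\ge1/x_0$. Independently for each site, choose $i$ with probability $|c_i|/(Cx_i)$ and set $\lambda_j=x_i$. The site is then either *mixed*, with $p_j=\kappa$, or *pure*, with $p_j\in\{0,1\}$ drawn from $\operatorname{Bernoulli}(\kappa)$.

Under $\mathbb P_0$ the site is mixed if $c_i>0$ and pure if $c_i<0$. Under $\mathbb P_1$ the roles are reversed. Both measures also include the training data, the new path and the seed.

Let $J$ be the site of the new path and $G=\{\lambda_J\ne x_0\}$. We always have $\sum_j\lambda_j\ge Vx_0\ge4N$. So under either prior,

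$$\mathbb P(G)\le\frac{V\,\mathbb E[\lambda_1\mathbb 1_{\{\lambda_1\ne x_0\}}]}{Vx_0}=\frac{\sum_{i\ge1}|c_i|}{Cx_0}\le\beta.\tag{5}$$

*Step 3: the priors are indistinguishable.* We claim that the two laws of $N+1$ draws of $(J,B)$ are within $7/N$ in total variation.

First let the number of draws be Poisson with mean $\sum_j\lambda_j$. Given the parameters, site $j$ is visited a $\operatorname{Poisson}(\lambda_j)$ number of times, independently across sites. Under either prior the visit and label counts are therefore i.i.d. across sites.

Let $\operatorname{pure}_r$ and $\operatorname{mix}_r$ be the laws of the number of ones in $r$ visits to a pure and a mixed site. They agree for $r\le1$. At one site, the probabilities of $r$ visits and $l$ ones under $\mathbb P_1$ and $\mathbb P_0$ differ by

$$\frac1C\Big(\sum_ic_i\frac{e^{-x_i}x_i^{r-1}}{r!}\Big)\big(\operatorname{pure}_r(l)-\operatorname{mix}_r(l)\big).$$

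For $r\ge2$, expand the exponential. Only powers $x_i^u$ with $u\ge1$ occur, and those with $u\le k$ cancel by Lemma 13. Summed over $r$, the absolute coefficients of the $u$-th power total at most $2^u/u!$. Also $\sum_i|c_i|\le2$, $x_i\le k/20$ and $u!\ge(u/e)^u$. The total variation distance at one site is thus at most

$$\frac1C\sum_{r\ge2}\Big|\sum_ic_i\frac{e^{-x_i}x_i^{r-1}}{r!}\Big|\le2x_0\sum_{u>k}\frac{(k/10)^u}{u!}\le2x_0\sum_{u>k}3^{-u}=x_03^{-k}.$$

Over all sites it is at most $Vx_03^{-k}\le5/N$. Given the counts, the order of the draws is uniform under both priors, so the same bound holds for the ordered samples. The Poisson mean is at least $4N$, so by Chebyshev's inequality there are fewer than $N+1$ draws with probability at most $1/N$ under each prior. Keeping the first $N+1$ draws proves the claim.

*Step 4: safety forces an error.* Let $E=\{\langle s_J,Y^-\rangle\le1-\varepsilon\}$. This event is determined by the $N+1$ draws and the seed. Under $\mathbb P_1$ the new site is pure outside $G$, so $\mathbb P_1(p_J=0)\ge1-\kappa-\beta$. Safety and (4) give

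$$\mathbb P_1(E)\ge1-\kappa-\beta-\delta=3\kappa-\beta.$$

By Step 3 and (5),

$$\mathbb P_0(E\setminus G)\ge3\kappa-2\beta-7/N\ge2\kappa.$$

Under $\mathbb P_0$ we have $p_J=\kappa$ outside $G$. On $E\setminus G$ it follows that $|Y^--\hat X^-|\ge\kappa\varepsilon$. So the prior mean of $\mathbb E\,\mathcal E(Y)$ is at least $2\kappa^3\varepsilon^2$. The prior mean of $\mathcal E(Z)$ is $\varepsilon^2\,\mathbb E_0(p_J-\kappa)^2\le\beta\varepsilon^2$. As $L\beta=\kappa^3$, some process in the support of the prior satisfies

$$\mathbb E\,\mathcal E(Y)-L\,\mathcal E(Z)\ge\kappa^3\varepsilon^2=\tfrac19\kappa^3V^{-4/(d-1)}.$$

Finally, $V\le600\kappa^{-3}LN\log N$ and $4/(d-1)\le4$. ■

### 6.3 Discussion

Let $d\ge5$, and fix $\delta<1$ and $L\ge2$. Consider procedures that turn any given forecast $Z$ into a $\delta$-safe learner with $\mathbb E\,\mathcal E(Y)\le L\,\mathcal E(Z)+\epsilon_N$ for all completely observed processes in the unit ball. By Theorems 11 and 14, the best possible remainder satisfies, for large $N$,

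$$c(\delta,L)\,(N\log N)^{-4/(d-1)}\le\epsilon_N\le100\,N^{-4/(d-1)}.$$

The observed vertex approach attains this exponent without ever violating the constraint.

## 7. Processes Covered by the Results

Every bounded càdlàg process with an independent observation scheme satisfies Assumption 1. This includes all the examples of Andersson (2024). For reflected Brownian motion and for softmax weight processes, the differentiability needed there was supported only numerically or through an approximation. Theorem 8 proves convergence for both. His process in a ball can now be treated with vertices.

Unbounded and open sets are covered too. Geometric Brownian motion takes values in the open positive orthant and has all moments. Under Assumption 2, its cost is $O((qN)^{-4/(d-1)})$ for $d>5$, by the second part of Theorem 11.

If $X$ takes $S$ values in the unit ball, then

$$\chi=\sum_{x:\,\nu(x)>0}\frac{\mathbb E[\mathbb P(\xi=x\mid A^-)^2]}{\nu(x)}\le S.$$

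The cost is then at most $8S/(qN)$ in every dimension, and the states need not be known.

## 8. Conclusion

A PD-NJ-ODE can be confined to an unknown convex set and still converge to the optimal prediction. The worst-case cost of the guarantee is of order $(qN)^{-\min\{1,4/(d-1)\}}$ for bounded sets. For $d\ge5$, tolerating violations does not improve the exponent of $N$.

As in the earlier works, the convergence theorems assume that the training loss is minimised exactly. Our rates concern the error added by the constraint, and do not bound the network's own estimation error. The logarithmic gap in Section 6 remains open, as does the exact cost of $\delta$-safety for $d<5$.
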